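\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\QQ}{\operatorname{Q}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hE}{\widehat{\EE}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\he}{\widehat{e}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hmu}{\widehat{\mu}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
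\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Change detection in stable, unstable and explosive INAR($p$) processes:\\[3pt]
an optimal test and the limits of detectability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\emph{We construct a test for a change in an INAR($p$) process that keeps its level for every sample size, every coefficient vector and every innovation distribution.
Against a fixed change between regular parameters, it asymptotically rejects whenever any test of vanishing size does, even a test that knows the change point and both parameters.
We also determine the best attainable power.
A change in the coefficients can be detected in every regime, whereas a change in the innovations of an explosive process cannot be detected at all.
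For a change in the innovations of an unstable process, the best power can lie strictly between zero and one, and it is given by a generalized arcsine law.}
\end{abstract}

\section{Introduction}

An INAR($p$) process with time-varying parameters is a sequence of counts generated by
\begin{equation}\label{model}
 X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\varepsilon_k,\qquad k\in\NN .
\end{equation}
All the variables $\xi_{i,k,j}$ and $\varepsilon_k$ are independent, $\xi_{i,k,j}$ is Bernoulli with mean $\alpha_{i,k}$, and the innovation $\varepsilon_k$ has distribution $G_k$ on $\NN_0=\{0,1,\dots\}$.
The parameter at time $k$ is $\theta_k=(\balpha_k,G_k)$, and it ranges over
\[
 \Theta:=[0,1]^p\times\{\text{all probability distributions on }\NN_0\}.
\]
A parameter is called stable, unstable or explosive according as the sum of its coefficients is less than, equal to or greater than one.

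Pap and T.~Szab\'o (2013) studied CUSUM tests for this model.
They proved consistency against a change in a coefficient or in the innovation mean at time $\lfloor n\rho\rfloor$, provided that the process is stable on both sides of the change.
They also named two obstacles to a fuller theory: the innovation distribution is nonparametric, which blocks the usual likelihood arguments, and the unstable and explosive cases require different tools.
Other tests for count series, such as those of Kang and Lee (2009), Franke, Kirch and Tadjuidje Kamgaing (2012) and Diop and Kengne (2020), likewise rest on ergodicity.
Horv\'ath and Trapani (2021) dispense with stationarity in the random coefficient autoregression, where the noise is proportional to the level of the series; in \eqref{model} it is of the order of the square root of the level.

The existing theory for nonstationary counts is mostly concerned with homogeneous processes.
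Barczy, Isp\'any and Pap (2011) found the squared Bessel limit of the unstable INAR($p$) process.
For single-type branching processes, Wei and Winnicki (1990) and Winnicki (1991) showed that some characteristics of the immigration cannot be estimated consistently; these results are the forerunners of our negative ones.
Lu (2026a, 2026b) and Lu and Isp\'any (2026) developed inference for the immigration mean at a unit root.
As far as we know, it has not been determined which changes can be detected once stability is dropped.

We answer this question for changes of fixed size, and we show that a single test detects all the changes that can be detected.
The test needs no information about the regime, and its level is guaranteed over the whole of $\Theta$.
Its form, an infimum of likelihood ratio martingales over the null hypothesis, comes from universal inference (Wasserman, Ramdas and Balakrishnan, 2020) and was applied to sequential change detection by Saha and Ramdas (2026).
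With this form the level is immediate.
Our contribution is the proof that the infimum loses no power in the limit, together with the computation of that power.

We observe $X_1,\dots,X_n$ and the initial values $X_0,\dots,X_{1-p}$, which are regarded as fixed.
The hypotheses are
\begin{align*}
 \mathrm{H_0}:&\quad \theta_1=\dots=\theta_n,\\
 \mathrm{H_A}:&\quad \theta_1=\dots=\theta_\tau=\theta'\neq\theta''=\theta_{\tau+1}=\dots=\theta_n
 \quad\text{for some }1\le\tau<n .
\end{align*}
Thus $\mathrm{H_A}$ includes changes of the innovation distribution that preserve its mean.

The test statistic is constructed in Section 2 and its level is given in Section 3.
Section 4 contains the main results, and Section 5 works out an example.
Homogeneous processes are treated in Appendix A, the main results are proved in Appendix B, and a likelihood ratio estimate is deferred to Appendix C.

We write $\bX_k=(X_k,\dots,X_{k-p+1})^\top$ and $|\bx|=\sum_i|x_i|$, and $(\cF_k)$ is the natural filtration.
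The law of the homogeneous process is $\PP_\theta$, and $q_\theta(\bx,y):=\PP_\theta(X_k=y\mid\bX_{k-1}=\bx)$.
The mean of $G$ is $\mu$.
Primes always refer to $\theta'$ and $\theta''$, never to derivatives.
The letters $c,C$ denote positive constants that may vary from line to line, and integer parts are omitted where this is harmless.

\section{Residuals and the construction of the test statistic}

\subsection{Residuals}

Let $B$ be the backshift operator.
For a candidate vector $\balpha\in[0,1]^p$ put
\[
 A(z):=1-\sum_{i=1}^p\alpha_iz^i,\qquad s_k:=1+|\bX_{k-1}|,\qquad
 r_k:=A(B)X_k=X_k-\balpha^\top\bX_{k-1},\qquad e_k:=\frac{r_k}{\sqrt{s_k}} .
\]
Let $\psi_k(x):=\max(-k^{3/4},\min(x,k^{3/4}))$.

\subsection{Construction of the test statistic}

Fix a strictly positive probability mass function $w$ on the rationals such that $w(j)\ge c(1+j)^{-2}$ for $j\in\NN_0$.
A \emph{window} is a set $W=\{l+1,\dots,l+m\}\subseteq\{1,\dots,n\}$, and its weight is
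\[
 w(W):=\tfrac12\,w(m)\,w(\min(l,n-l-m)).
\]
These weights sum to at most one.
For each $d\in\NN$ fix a sequence $(\varphi_{d,i})_{i\in\NN}$ that is uniformly dense in the set of continuous, compactly supported functions $\RR^d\to[-1,1]$.
Put $N_k:=\#\{1\le j\le k:\bX_{j-1}=\bzero\}$.

A \emph{score} is a sequence $f=(f_k)_{1\le k\le n}$ from one of the following eight families.
\[
\begin{array}{lll}
 & f_k & \text{labels}\\[3pt]
 \text{(F1)} & \one\{k\in W,\ \bX_{k-1}=\bx,\ X_k=y\} & W,x_1,\dots,x_p,y\\[2pt]
 \text{(F2)} & \one\{k\in W,\ k\ge d\}\,\varphi_{d,i}(e_{k-d+1},\dots,e_k)\qquad & W,d,i\\[2pt]
 \text{(F3)} & \one\{k\in W,\ |e_k|>b\} & W,b\\[2pt]
 \text{(F4)} & \one\{l<N_k\le l+m,\ \bX_{k-1}=\bzero,\ X_k=y\} & l,m,y\\[2pt]
 \text{(F5)} & \one\{X_k>\exp(k^2)\} & \text{none}\\[2pt]
 \text{(F6)} & \one\{r_k>k^{3/4}\} & \text{none}\\[2pt]
 \text{(F7)} & \one\{k\le2^i\}\,\psi_k(r_k)/k & i\\[2pt]
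 \text{(F8)} & \one\{k>2^{-i}n\}\,\psi_k(r_k)/k & i
\end{array}
\]
All labels other than $W$ are nonnegative integers.
The weight $w(f)$ is $1/8$ times the product of the weights of the labels.
Thus $\sum_fw(f)\le1$, and always $|f_k|\le1$.

The families (F1) and (F4) check transition frequencies at small counts, and (F2) checks the residuals at large counts.
Family (F3) reacts to a few outlying observations at the end of the sample.
Families (F5) and (F6) prevent a change from being explained away by heavy tails.
Families (F7) and (F8) measure the innovation mean on a logarithmic time scale; the weights $1/k$ are those of Lu (2026a).

For $\theta=(\balpha,G)\in\Theta$, with the scores computed from $\balpha$, define
\begin{equation}\label{stat}
 \cE_n(\theta):=\sum_f\sum_{t\in\mathbb{Q}}w(f)\,w(t)\prod_{k=1}^n
 \frac{\exp(tf_k)}{\EE_\theta(\exp(tf_k)\mid\cF_{k-1})},
 \qquad T_n:=\inf_{\theta\in\Theta}\cE_n(\theta).
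\end{equation}

\section{The testing procedure}

\textbf{Test}: Given $a\in(0,1)$, we reject $\mathrm{H_0}$ if $T_n\ge1/a$.

\begin{Thm}\label{level}
For every $n$, every initial vector and every $\theta\in\Theta$ we have $\PP_\theta(T_n\ge1/a)\le a$.
\end{Thm}

Theorem \ref{level} is proved in Appendix A.
Conditions are needed only under the alternative hypothesis.

\begin{defi}
A parameter $(\balpha,G)$ is \emph{regular} if $\balpha\in(0,1)^p$, $0<G(0)<1$ and $G$ has a finite sixth moment.
Condition $\mathbf{R}$ means that $\mathrm{H_A}$ holds with regular parameters $\theta',\theta''$ not depending on $n$, and with $\tau=\tau_n\to\infty$.
The law of the sample is then denoted by $\QQ_n$.
\end{defi}

Nothing is assumed about the sum of the coefficients, or about the position of $\tau$ relative to $n$.

\section{The test under the alternative hypothesis}

\subsection{Optimality of the test}

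\begin{Thm}\label{opt}
Assume condition $\mathbf{R}$, and let $R_n\in\cF_n$ be any events with $\PP_{\theta'}(R_n)\to0$.
Then, for every $a\in(0,1)$,
\[
 \QQ_n\bigl(R_n\cap\{T_n<1/a\}\bigr)\to0 .
\]
\end{Thm}

Here $R_n$ is the rejection region of a competing test.
It may depend on $\theta'$, $\theta''$ and $\tau$, and its size has to vanish at one point of the null hypothesis only.
In particular it may be a Neyman--Pearson region.

\subsection{The limiting power}

Let $\beta_n(a):=\sup\{\QQ_n(R):R\in\cF_n,\ \PP_{\theta'}(R)\le a\}$ be the best power available when all parameters are known.

\begin{defi}
The change has \emph{detection probability} $\Pi$ if
\[
 \lim_{a\downarrow0}\limsup_{n\to\infty}\beta_n(a)\le\Pi
 \qquad\text{and}\qquad
 \liminf_{n\to\infty}\QQ_n(T_n\ge1/a)\ge\Pi\quad\text{for every }a\in(0,1).
\]
\end{defi}

Since $\QQ_n(T_n\ge1/a)\le\beta_n(a)$, both powers then approach $\Pi$ as first $n\to\infty$ and then $a\downarrow0$.
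For an unstable regular parameter put
\begin{equation}\label{nu}
 \overline m:=\sum_{i=1}^pi\alpha_i,\qquad \sigma_\alpha^2:=\sum_{i=1}^p\alpha_i(1-\alpha_i),\qquad
 \nu:=\frac{2\mu\overline m}{\sigma_\alpha^2}.
\end{equation}

\begin{Thm}\label{power}
Assume condition $\mathbf{R}$ and $n-\tau\to\infty$.
\begin{enumerate}
\item[\textup{(i)}] If $\balpha'\ne\balpha''$, or if $\theta'$ is stable, then $\Pi=1$.
\item[\textup{(ii)}] If $\balpha'=\balpha''$ is explosive, then $\Pi=0$.
\item[\textup{(iii)}] If $\balpha'=\balpha''$ is unstable and $\tau/n\to\rho\in(0,1]$, then $\Pi=0$ for $\nu''\ge1$, while for $\nu''<1$
\begin{equation}\label{arcsine}
 \Pi=\frac{\Gamma(1+\nu'-\nu'')}{\Gamma(\nu')\,\Gamma(1-\nu'')}\int_\rho^1x^{-\nu''}(1-x)^{\nu'-1}\,\mathrm{d}x .
\end{equation}
\item[\textup{(iv)}] If $\balpha'=\balpha''$ is unstable and $\tau/n\to0$, then
\[
 \Pi=\begin{cases}
 1,&\text{if }\nu'\ne\nu''\text{ or }\nu'=\nu''<1,\\
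 1-\gamma,&\text{if }\nu'=\nu''=1\text{ and }\log\tau/\log n\to\gamma,\\
 0,&\text{if }\nu'=\nu''>1 .
 \end{cases}
\]
\end{enumerate}
In case \textup{(ii)}, and in cases \textup{(iii)} and \textup{(iv)} with $\nu'=\nu''>1$, the total variation distance between $\QQ_n$ and $\PP_{\theta'}$ on $\cF_n$ tends to zero.
\end{Thm}

The proof shows that \eqref{arcsine} and $1-\gamma$ are the limiting probabilities of seeing $p$ consecutive zeros after the change.
In these cases the change is detected if the series dies out at least once after $\tau$, and otherwise no test can obtain decisive evidence of it.
Applying both theorems along subsequences gives the following criterion.

\begin{Cor}\label{cons}
Assume condition $\mathbf{R}$ and $n-\tau\to\infty$.
Events $R_n$ with $\PP_{\theta'}(R_n)\to0$ and $\QQ_n(R_n)\to1$ exist if and only if our test is consistent at every level.
This happens exactly when one of the following holds:
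\begin{enumerate}
\item[\textup{(a)}] $\balpha'\ne\balpha''$, or $\theta'$ is stable;
\item[\textup{(b)}] $\balpha'=\balpha''$ is unstable, $\tau/n\to0$, and either $\mu'\ne\mu''$ or $\nu'=\nu''<1$;
\item[\textup{(c)}] $\balpha'=\balpha''$ is unstable, $\nu'=\nu''=1$ and $\log\tau/\log n\to0$.
\end{enumerate}
\end{Cor}

\begin{remark}
The optimality is relative to tests of vanishing size.
If $\Pi<1$, a test that knows the parameters may do better at a given positive level.
Changes that shrink with $n$ are not treated, and we make no claim about power in small samples or about the efficient computation of $T_n$.
\end{remark}

\subsection{Estimation of the change point}

In the stable case the estimator of Pap and T.~Szab\'o (2013) has error $\OO_{\PP}(1)$.
Without stability this can fail for every estimator, however long the process is observed.

\begin{Cor}\label{loc}
Let $\theta'\neq\theta''$ be known and regular, with $\balpha'=\balpha''$ unstable or explosive.
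No function $\widehat\tau$ of the infinite trajectory satisfies $\widehat\tau/\tau\to1$ in probability as $\tau\to\infty$.
\end{Cor}

\begin{proof}
Such an estimator would force the total variation distance between the laws with change points $\tau$ and $2\tau$ to tend to one.
These laws have the same transitions after time $n=2\tau$, so their distance is that between $\QQ_n$ and $\PP_{\theta'}$ on $\cF_n$.
But Theorem \ref{power} gives $\Pi<1$.
\end{proof}

Theorems \ref{opt} and \ref{power} are proved in Appendix B.

\section{Illustration}

Take $p=2$ and $\balpha'=(1/2,1/2)^\top$, so that $\nu=6\mu$.
First let only the innovations change, at time $\lfloor n\rho\rfloor$ with $0<\rho<1$.
If their mean drops from $1/6$ to $1/12$, then $\Pi=1-\sqrt\rho$, which is about $0.29$ at the middle of the sample.
If it rises from $1/12$ to $1/6$, then $\Pi=0$.
If Poisson innovations with mean $1/12$ are replaced by Bernoulli ones with the same mean, we obtain the classical arcsine law, $\Pi=(2/\pi)\arccos\sqrt\rho$.
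All three changes are detected consistently when $\tau\to\infty$ and $\tau/n\to0$.

Now let the coefficients change to $(0.5,0.6)^\top$ at $\tau=n-1$.
By Lemma \ref{growth} below, the event $\{X_n>1.05X_{n-1}\}$ has probability tending to zero without the change and to one with it.
By Theorem \ref{opt}, our test is consistent although only one observation follows the change.

\appendix

\section{The process under the null hypothesis}

\subsection{Proof of Theorem \ref{level}}

Each product in \eqref{stat} is the terminal value of a $\PP_\theta$-martingale with mean one.
Hence $\EE_\theta T_n\le\EE_\theta\cE_n(\theta)\le1$, and Markov's inequality applies. \qed

\subsection{Regression equations}

In the rest of this appendix $\theta$ is regular and is the true parameter.
Let $\bA$ be the companion matrix with first row $\balpha^\top$, so that $\bX_k=\bA\bX_{k-1}+(r_k,0,\dots,0)^\top$.
This matrix is primitive.
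Its Perron root $\lambda$ is less than, equal to or greater than one in the stable, unstable and explosive cases, respectively, and the right Perron vector is proportional to $(\lambda^{-i})_{i=1}^p$.
By the triangle inequality, $1/\lambda$ is the only zero of $A$ in $\{|z|\le1/\lambda\}$, and this zero is simple.

The variables $M_k:=r_k-\mu$ are martingale differences.
A direct calculation and Rosenthal's inequality give
\begin{equation}\label{mom}
 \EE(M_k^2\mid\cF_{k-1})\ge cs_k,\qquad \EE(M_k^6\mid\cF_{k-1})\le Cs_k^3 .
\end{equation}
If $\kappa\in\mathbb{C}$ and $A(1/\kappa)=0$, put $F_\kappa(z):=A(z)/(1-\kappa z)$ and $Y_k^{(\kappa)}:=F_\kappa(B)X_k$. Then
\begin{equation}\label{mode}
 Y_k^{(\kappa)}=\kappa Y_{k-1}^{(\kappa)}+r_k .
\end{equation}
We abbreviate $Y_k:=Y_k^{(\lambda)}$.
The coefficients $\lambda^j(1-\sum_{i\le j}\alpha_i\lambda^{-i})$, $0\le j<p$, of $F_\lambda$ are positive, so $c|\bX_k|\le Y_k\le C|\bX_k|$.

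\subsection{Explosive modes}

The next lemma is of the type studied by Kesten and Stigum (1966).

\begin{Lem}\label{modes}
If $\lambda>1$, $A(1/\kappa)=0$ and $|\kappa|^2>\lambda$, then $\kappa^{-k}Y_k^{(\kappa)}$ converges almost surely to a limit $V$, and $V\ne0$ almost surely.
\end{Lem}

\begin{proof}
Write $\EE_j$ for conditional expectation given $\cF_j$.
By \eqref{mode} for $\lambda$, we have $\EE_js_{j+i}\le C\lambda^is_{j+1}$ for $i\geq1$.
Hence $V=Y_0^{(\kappa)}+\sum_{k\ge1}\kappa^{-k}(\mu+M_k)$ converges almost surely and in $L^2$, and $V_j:=\EE_jV$ satisfies
\[
 \EE_j|V|^2\le|V_j|^2+C|\kappa|^{-2j}s_{j+1}.
\]
On the other hand $\EE_j|V|\ge|V_j|$, and by \eqref{mom} and H\"older's inequality
\[
 2\EE_j|V|\ge\EE_j|V_{j+1}-V_j|=|\kappa|^{-j-1}\EE_j|M_{j+1}|\ge c|\kappa|^{-j}\sqrt{s_{j+1}} .
\]
Thus $\PP(V\ne0\mid\cF_j)\ge(\EE_j|V|)^2/\EE_j|V|^2\ge c$ for all $j$.
L\'evy's zero--one law completes the proof.
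\end{proof}

\subsection{Returns to zero}

Let $\theta$ be unstable.
Let $u_k$ be the probability that $\bX_k=\bzero$ when $\bX_0=\bzero$, and put $U(x):=\sum_{0\le k\le x}u_k$.
For single-type processes, estimates of the following kind go back to Pakes (1972) and Zubkov (1972); see Mijatovi\'c, Povar and Uribe Bravo (2025) for the scaling limit of the zero set.

\begin{Lem}\label{returns}
\begin{enumerate}
\item[\textup{(i)}] We have $u_k\sim ck^{-\nu}$, and $u_k(1-C|\bx|/k)\le\PP(\bX_k=\bzero\mid\bX_0=\bx)\le u_k$.
\item[\textup{(ii)}] For all $j,N\ge1$,
$\PP(\bX_k\ne\bzero\text{ for }1\le k\le N\mid\bX_0=\bx)\le C|\bx|/j+U(j)/U(N)$.
\item[\textup{(iii)}] For $\bx=\bzero$ the probability in \textup{(ii)} is at most $1/U(N)$.
\end{enumerate}
\end{Lem}

\begin{proof}
View $X_k$ as the number of individuals born at time $k$.
Each of them has, independently for $i=1,\dots,p$, a child at time $k+i$ with probability $\alpha_i$.
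Let $h_j$ be the probability that the family of an individual born at time $0$, itself included, has a member born at time $j$ or later.
Then $h_j$ is positive and nonincreasing, $h_j=1$ for $j\le0$, and
\[
 1-h_j=\prod_{i=1}^p(1-\alpha_ih_{j-i}),\qquad j\ge1 .
\]
Necessarily $p\ge2$, so $\prod_i(1-\alpha_ih)>1-h$ for $0<h\le1$, and therefore $h_j\to0$.
Expanding the product,
\[
 \sum_i\alpha_i(h_{j-i}-h_j)=\sum_{i<l}\alpha_i\alpha_lh_{j-i}h_{j-l}+\OO(h_{j-p}^3).
\]
All terms on the left are nonnegative, so $h_{j-p}-h_j=\OO(h_j^2)$.
The left side equals $H_{j-1}-H_j$, where $H_j:=F_1(B)h_j=\overline mh_j+\OO(h_j^2)$.
Since $\sum_{i<l}\alpha_i\alpha_l=\sigma_\alpha^2/2$, we obtain
\[
 \frac1{H_j}-\frac1{H_{j-1}}=\frac{\sigma_\alpha^2}{2\overline m^2}+\OO(H_j).
\]
Summation first gives $H_j=\OO(1/j)$, and then
\begin{equation}\label{hj}
 h_j=\frac{2\overline m}{\sigma_\alpha^2\,j}+\OO\Bigl(\frac{\log j}{j^2}\Bigr).
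\end{equation}
A family founded at or before time $k$ contributes to $\bX_k$ exactly when it has a member born at time $k-p+1$ or later.
So, if $g$ is the generating function of $G$,
\begin{equation}\label{uk}
 u_k=\prod_{j=1-p}^{k-p}g(1-h_j).
\end{equation}
As $g(0)>0$ and $\log g(1-h)=-\mu h+\OO(h^2)$, we get $u_k\sim ck^{-\nu}$.
The process started from $\bx$ is the sum of a process started from $\bzero$ and the independent families of the initial individuals.
These families have vanished from the state vector by time $j$, except with probability $C|\bx|/j$.
This proves (i).

The process started from $\bzero$ makes on average $U(N)-U(j)$ visits to $\bzero$ during $(j,N]$.
Given that it makes one, it makes on average at most $U(N)$.
So it makes none with probability at most $U(j)/U(N)$, which yields (ii).
Finally, let $p_N$ be the probability in (iii).
Decomposing by the last visit to $\bzero$ gives $1=\sum_{k\le N}u_kp_{N-k}\ge p_NU(N)$.
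\end{proof}

\section{The process under the alternative hypothesis}

Condition $\mathbf{R}$ is assumed throughout, and probabilities and expectations refer to $\QQ_n$.
When convenient, the process is continued beyond time $n$ with parameter $\theta''$.
A star marks quantities computed from the true parameter at the given time, and now $M_k:=r_k^*-\mu_k^*$.

\subsection{Growth of the process}

\begin{Lem}\label{growth}
\begin{enumerate}
\item[\textup{(i)}] If $\lambda'<1$, then $\EE s_k\le C$ for $k\le\tau$, and for all $k$ if also $\balpha''=\balpha'$.
\item[\textup{(ii)}] If $\lambda'=\lambda''=\lambda>1$, then $\EE s_k\le C\lambda^k$ and $\max_{k\le n}\lambda^k/s_k=\OO_{\PP}(1)$.
\item[\textup{(iii)}] Let $\balpha'=\balpha''$ be unstable, where $G'=G''$ is allowed, and put $\Delta_k:=\max_{1\le i\le p}|X_k-X_{k-i}|$.
Then $\EE s_k^6\le Ck^6$ and $\EE\Delta_k^6\le Ck^3$.
If $\tau/n\to\rho\in[0,1]$, then $(2\overline mY_{\lfloor nt\rfloor}/(\sigma_\alpha^2n))_{0\le t\le1}$ converges in distribution to the nonnegative solution of
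\[
 \mathrm{d}\cZ_t=(\nu'\one\{t\le\rho\}+\nu''\one\{t>\rho\})\,\mathrm{d}t+\sqrt{2\cZ_t}\,\mathrm{d}\mathcal{W}_t,\qquad\cZ_0=0,
\]
where $\mathcal{W}$ is a standard Brownian motion.
\end{enumerate}
\end{Lem}

\begin{proof}
The bounds on $\EE s_k$ follow from \eqref{mode}.
In (ii), Lemma \ref{modes} with $\kappa=\lambda$ handles $k\le\tau+1$.
For $k>\tau$ we have $\lambda^{-k}Y''_k\ge\lambda^{-\tau}Y''_\tau+\sum_{j=\tau+1}^k\lambda^{-j}M_j$.
By Doob's inequality the last sum is $\OO_{\PP}(\lambda^{-\tau/2})$, uniformly in $k$.

In (iii), $Y_k-Y_{k-1}=\mu_k^*+M_k$.
By Burkholder's inequality and \eqref{mom}, the finite number $a_k:=\max_{j\le k+1}\|s_j\|_{L^6}$ satisfies $a_k\le Ck+C\sqrt{ka_k}$, so $a_k\le Ck$.
Next, $F_1(B)(X_k-X_{k-1})=r_k^*$, and $F_1$ has no zero in the closed unit disc.
Hence $X_k-X_{k-1}$ is a geometrically weighted sum of $r_k^*,\dots,r_1^*$ plus a bounded term, and $\EE\Delta_k^6\le Ck^3$.

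Burkholder's inequality also gives $\EE|Y_k-Y_j|^6\le Cn^3|k-j|^3$ for $j,k\le n$.
So the rescaled processes are tight and their limit points are continuous.
The increments of $Y$ have conditional mean $\mu_k^*$ and conditional variance $\sigma_\alpha^2Y_{k-1}/\overline m+\OO(1+\Delta_k)$.
By the moment bounds, every limit point solves the martingale problem of the stated equation.
Its solution is unique by the Yamada--Watanabe theorem.
\end{proof}

Without a change, the convergence in (iii) is the theorem of Barczy, Isp\'any and Pap (2011).
On each side of $\rho$ the process $2\cZ$ is a squared Bessel process, of dimension $2\nu'$ and $2\nu''$, respectively.
We use the following standard facts (see G\"oing-Jaeschke and Yor, 2003), in which $\Gamma_\nu$ is a gamma variable with shape $\nu$ and scale one.
For each $t>0$ we have $\cZ_t>0$ almost surely, and $\cZ_\rho$ is distributed as $\rho\Gamma_{\nu'}$.
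Started from $z>0$ with constant drift $\nu$, the process never hits zero if $\nu\ge1$, and its hitting time of zero is distributed as $z/\Gamma_{1-\nu}$ if $\nu<1$.

Consequently, if $\rho>0$ and $\zeta$ is the first zero of $\cZ$ after $\rho$, then $\zeta=\infty$ for $\nu''\ge1$.
For $\nu''<1$ we have, with independent gamma variables,
\begin{equation}\label{beta}
 \frac\rho\zeta\stackrel{\mathcal D}{=}\frac{\Gamma_{1-\nu''}}{\Gamma_{1-\nu''}+\Gamma_{\nu'}},
\end{equation}
so that $\PP(\zeta\le1)$ is the right side of \eqref{arcsine}.

\subsection{Accepted sequences}

Most of the work consists in showing, for suitable events $D_n$, that
\begin{equation}\label{reject}
 \QQ_n(D_n\cap\{T_n<K\})\to0\qquad\text{for every }K>0 .
\end{equation}
We always argue by contradiction, as follows.
Realize the samples of different sizes on one probability space, and suppose that the probability in \eqref{reject} exceeds $2\eta>0$ along a subsequence.
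Each proof below uses finitely many statements $Z_n=\OO_{\PP}(1)$ and countably many statements $Z_n=\oo_{\PP}(1)$, where $Z_n$ depends only on the sample and the true parameters.
For each $n$, the former hold with a fixed constant outside an event of probability $\eta$.
The latter hold almost surely along a further subsequence.

By Fatou's lemma there is therefore a subsequence of deterministic sample paths, lying in $D_n\cap\{T_n<K\}$, on which all these statements hold with $\OO$ and $\oo$.
For these paths choose $\htheta_n=(\widehat\balpha_n,\widehat G_n)$ with $\cE_n(\htheta_n)<K$.
We call the result an \emph{accepted sequence}, and we pass to subsequences of it without comment.
In this way $\htheta_n$, which depends on the whole sample, never enters an estimate under $\QQ_n$.

Let $\hA_n$, $\hr_k$, $\he_k$ and the scores be computed from $\widehat\balpha_n$.
Let $\hE_k$ denote integration over $X_k$ with respect to $q_{\htheta_n}(\bX_{k-1},\cdot)$, the past being held at its observed value.
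Put $S_n(y):=\widehat G_n((y,\infty))$.

Every term of $\cE_n(\htheta_n)$ is less than $K$.
Using the terms with multipliers $\pm t$, and $\ee^x\le1+x+x^2$ for $|x|\le1$, we get
\begin{equation}\label{star}
 \Bigl|\sum_k(f_k-\hE_kf_k)\Bigr|\le t\sum_k\hE_kf_k^2+\frac1t\log\frac1{w(f)}+C_t
\end{equation}
for every score and every rational $t\in(0,1]$.
Here $C_t$ does not depend on $f$ or $n$.
If $f$ consists of indicators, the multipliers $-1$ and $t\in\NN$ give, respectively,
\begin{gather}
 \sum_k\hE_kf_k\le2\sum_kf_k+2\log\frac1{w(f)}+C,\label{few}\\
 w(f)\,w(t)\exp\Bigl(t\sum_kf_k-\ee^t\sum_k\hE_kf_k\Bigr)<K.\label{rare}
\end{gather}

\begin{Lem}\label{tight}
Along an accepted sequence the following hold.
\begin{enumerate}
\item[\textup{(i)}] The sequence $(\widehat G_n)$ is tight.
\item[\textup{(ii)}] If $m$ is fixed and $\min_{n-m<k\le n}s_k\to\infty$, then $\max_{n-m<k\le n}|\he_k|=\OO(1)$.
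\end{enumerate}
\end{Lem}

\begin{proof}
Since $\EE X_k\le C^k$, the sum of the score (F5) is $\OO_{\PP}(1)$.
As $X_k\ge\varepsilon_k$, \eqref{few} gives $\sum_{k\le n}S_n(\exp(k^2))\le C$.
By monotonicity $S_n(\exp(k^2))\le C/k$ for $k\le n$, which proves (i).

Suppose that the maximum in (ii) tends to infinity.
Take (F3) with $W=\{n-m+1,\dots,n\}$ and a fixed $b$.
Eventually $\sum_kf_k\ge1$, while Hoeffding's inequality and (i) give $\hE_kf_k\le2\exp(-b^2/2)+\oo(1)$.
Now \eqref{rare} with $t=b$ yields
\[
 c(1+b)^{-4}\exp\bigl(b-2m\ee^{b-b^2/2}\bigr)\le K,
\]
which is false for large $b$.
\end{proof}

By (i) we may and do assume that $\htheta_n$ converges to some $\theta=(\balpha,G)\in\Theta$.
From now on $A$ is the polynomial of this limit.

\subsection{What a window identifies}

\begin{Lem}\label{window}
Let $W_n$ be nonrandom windows of length $m_n\to\infty$ with $\log(1/w(W_n))=\oo(m_n)$, on which the true parameter is constantly $\theta^*$, with Perron root $\lambda$.
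Along an accepted sequence, one of the following holds.
\begin{enumerate}
\item[\textup{(a)}] Some state is visited with positive limiting frequency in $W_n$, and $\theta=\theta^*$.
\item[\textup{(b)}] Every state has limiting frequency zero, and $W_n$ contains $p$ consecutive indices at which $\he_k=\OO(1)$.
\end{enumerate}
In both cases
\begin{equation}\label{spec}
 A(1/\lambda)=0\qquad\text{and}\qquad|A(z)|=|A^*(z)|\quad\text{for }|z|=\lambda^{-1/2}.
\end{equation}
\end{Lem}

\begin{proof}
Divide \eqref{star} by $m_n$, and let $n\to\infty$ and then $t\downarrow0$.
For the scores (F1) and (F2) on $W_n$, with the other labels fixed, this gives
\begin{equation}\label{lln}
 \sum_k(f_k-\hE_kf_k)=\oo(m_n).
\end{equation}
The same relations hold with $\theta^*$ in place of $\htheta_n$, by Chebyshev's inequality for martingales.

We may assume that the frequency of each state converges.
If that of $\bx$ has a positive limit, the two versions of \eqref{lln} for (F1) show that $q_\theta(\bx,\cdot)=q_{\theta^*}(\bx,\cdot)$.
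They also show that each state accessible from $\bx$ has a positive limiting frequency.
Choose $j\ge1$ with $G^*(j)>0$.
By regularity, the accessible states include $\bzero$ and, for each $i$, the state whose only nonzero coordinate is $x_i=j$.
The first gives $G=G^*$, and the others give $(1-\alpha_i)^jG(0)=(1-\alpha_i^*)^jG^*(0)$.
Thus (a) holds.

Now suppose that all the frequencies tend to zero.
For the rest of the proof regard $k$ as uniformly distributed on $W_n$; convergence in probability and in distribution refer to this randomization.
Shifting $k$ by a constant does not affect such limits.
We have $s_k\to\infty$ in probability.
Moreover $e_k^*$ is tight, because the average of $(e_j^*)^2$ over $W_n$ is $\OO_{\PP}(1)$ by \eqref{mom}.
Hence $\bX_{k-1}=(\bA^*)^j\bX_{k-1-j}+\oo(s_k)$ in probability, for each fixed $j$.
By the Perron--Frobenius theorem, the direction of $(\bA^*)^j\bx$ converges as $j\to\infty$, uniformly over nonzero $\bx\ge\bzero$.
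With $c_0:=(\sum_{i=1}^p\lambda^{-i})^{-1}$ it follows that, in probability,
\begin{equation}\label{dir}
 X_{k-i}/s_k\to c_0\lambda^{-i},\qquad s_{k-i}/s_k\to\lambda^{-i},\qquad i\in\NN_0 .
\end{equation}
By Lindeberg's theorem and the tightness of $(\widehat G_n)$, the law of $\he_k$ under $\hE_k$ converges weakly, in probability, to $N(0,v)$, where
\[
 v:=c_0\sum_{i=1}^p\alpha_i(1-\alpha_i)\lambda^{-i}\ge0 .
\]
So \eqref{lln} for (F2) says that the last argument of $\varphi_{d,i}(\he_{k-d+1},\dots,\he_k)$ can be replaced by an independent $N(0,v)$ variable, changing the mean by $\oo(1)$.
By induction on $d$, the vector $(\he_{k-d+1},\dots,\he_k)$ converges in distribution to $d$ independent $N(0,v)$ variables.
This proves (b).
The same argument applies to $e_k^*$, with a variance $v^*>0$.

Since $\he_k$ is tight, $\hr_k/s_k\to0$, and \eqref{dir} gives $A(1/\lambda)=0$.
For a real polynomial $H(z)=\sum_ih_iz^i$ put $\|H\|^2:=\sum_ih_i^2\lambda^{-i}$, which is the mean of $|H|^2$ over the circle $|z|=\lambda^{-1/2}$.
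As $\sum_i\alpha_i\lambda^{-i}=1$, we have
\begin{equation}\label{vv}
 v=c_0(2-\|A\|^2),\qquad v^*=c_0(2-\|A^*\|^2).
\end{equation}
Polynomials in $B$ commute, so $(HA^*)(B)\hr_k=(H\hA_n)(B)r_k^*$.
Divide by $\sqrt{s_k}$ and compare the two normal limits, using \eqref{dir}:
\[
 v\|HA^*\|^2=v^*\|HA\|^2 .
\]
For $H=1$, this and \eqref{vv} give $\|A\|=\|A^*\|$ and $v=v^*$.
Taking $H=1+z^j$ for all $j\in\NN$, we see that $|A|^2$ and $|A^*|^2$ have the same Fourier coefficients on the circle.
\end{proof}

We apply the lemma to
\[
 W':=(\tau-\sqrt\tau,\tau]\cap\NN,\qquad W'':=(\tau,\min(n,\tau+\sqrt\tau)]\cap\NN .
\]
The window $W'$ always satisfies its assumptions.
So does $W''$ if $n-\tau\to\infty$, since it either has length $\lfloor\sqrt\tau\rfloor$ or ends at $n$.

\subsection{A change in the coefficients, or in a stable process}

\begin{Pro}\label{coef}
Let $n-\tau\to\infty$.
If $\balpha'\ne\balpha''$ or $\theta'$ is stable, then $T_n\to\infty$ in probability.
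\end{Pro}

\begin{proof}
Take an accepted sequence.
If $\balpha'=\balpha''$ is stable, Lemma \ref{growth}(i) excludes case (b) of Lemma \ref{window} for both windows.
Then $\theta'=\theta=\theta''$, a contradiction.

Let $\balpha'\ne\balpha''$.
The polynomial $A$ has at most one positive zero.
So \eqref{spec} gives $\lambda'=\lambda''=:\lambda$, and $|A'|=|A''|$ on the circle $|z|=\lambda^{-1/2}$.
The rational function $A''/A'$ is nonconstant, has modulus one on this circle, and equals one at the origin.
By the maximum principle it has a pole $1/\kappa$ inside the circle.
Then $\sqrt\lambda<|\kappa|\le\lambda$, so $\lambda>1$.

The polynomial $F:=A'/(1-\kappa z)$ is divisible by the greatest common divisor of $A'$ and $A''$.
Hence $F=H_1A'+H_2A''$ for some complex polynomials $H_1,H_2$.
Put $y_k:=F(B)X_k$.
By Lemma \ref{modes},
\begin{equation}\label{big}
 |y_\tau|\ge c|\kappa|^\tau .
\end{equation}
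We show that the change removes this mode too abruptly for any parameter to be accepted.

Call a quantity \emph{small} if its modulus is at most $\lambda^{\tau/2}\exp(\OO(\sqrt\tau))$.
Running a linear recursion with bounded coefficients and small inputs for $\OO(\sqrt\tau)$ steps preserves smallness.
By Lemma \ref{growth}(ii), \eqref{mom} and Markov's inequality, $\sqrt{s_k}$ and $r_k^*$ are small, uniformly on $W'\cup W''$.
Lemma \ref{growth}(ii) also puts both windows in case (b).
Thus each contains $p$ consecutive indices at which $\hr_k$ is small.

Within either window, $A^*(B)\hr_k=\hA_n(B)r_k^*$ whenever $k$ and $k-p$ both lie in it.
This recursion can be solved for $\hr$ forwards and, since $\alpha_p^*>0$, backwards.
So $\hr_k$ is small on all of $W'\cup W''$.
Next, solving $\hA_n(B)r'_k=A'(B)\hr_k$ forwards from $W'$ shows that $r'_k$ is small on $W''$, as is $r''_k=r^*_k$.
For a fixed $j$ larger than the degrees of $H_1$ and $H_2$, it follows that
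\[
 y_{\tau+j}=H_1(B)r'_{\tau+j}+H_2(B)r''_{\tau+j}
\]
is small.
Since $y_{k-1}=(y_k-r'_k)/\kappa$, so is $y_\tau$.
This contradicts \eqref{big}.
\end{proof}

\subsection{A change at the end of the sample}

\begin{Pro}\label{end}
The conclusion of Theorem \ref{opt} holds if $n-\tau$ is constant.
\end{Pro}

\begin{proof}
Let $L_n:=\prod_{k=\tau+1}^n(q_{\theta''}/q_{\theta'})(\bX_{k-1},X_k)\in(0,\infty]$.
For every $b$ we have $\QQ_n(R_n\cap\{L_n\le b\})\le b\PP_{\theta'}(R_n)$.
It therefore suffices to show that $L_n=\OO_{\PP}(1)$ on $\{T_n<K\}$.

Let $\theta'$ be stable.
Then $X_{\tau-p+1},\dots,X_n$ are $\OO_{\PP}(1)$, so $L_n=\OO_{\PP}(1)$ outside $D_n:=\{L_n=\infty\}$.
Along an accepted sequence in $D_n$, a fixed transition $(\bx,y)$ with $q_{\theta'}(\bx,y)=0$ occurs after $\tau$.
Lemma \ref{window} for $W'$ gives $\theta=\theta'$, so $q_{\htheta_n}(\bx,y)\to0$.
Apply \eqref{rare} to the corresponding score (F1) on $\{\tau+1,\dots,n\}$, whose weight does not depend on $n$.
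It gives $cw(t)\ee^t\le K$ for all $t\in\NN$, which is impossible.
This proves \eqref{reject}.

Let $\theta'$ be unstable or explosive.
By Lemma \ref{growth}(iii) or Lemma \ref{modes}, $s_{\tau-p+1}\to\infty$ in probability.
By the law of large numbers for binomial variables, the ratios $s_k/s_j$ with $\tau-p<j,k\le n$ are then $\OO_{\PP}(1)$.
Along any accepted sequence, Lemma \ref{tight}(ii) gives $\hr_k=\OO(\sqrt{s_\tau})$ for $\tau-p<k\le n$.
Also $r'_k=\OO(\sqrt{s_\tau})$ for $\tau-p<k\le\tau$, by \eqref{mom}.
The recursion $\hA_n(B)r'_k=A'(B)\hr_k$ extends the last bound to $\tau<k\le n$.

Thus \eqref{reject} holds for $D_n=\{\max_{\tau<k\le n}|e'_k|>b_n\}$ whenever $b_n\to\infty$.
In other words, this maximum is $\OO_{\PP}(1)$ on $\{T_n<K\}$.
Write $s=1+|\bx|$.
The local limit theorem for sums of independent Bernoulli variables gives $q_{\theta''}(\bx,y)\le C/\sqrt s$.
As $G'(0)>0$, it also gives $q_{\theta'}(\bx,y)\ge c_b/\sqrt s$ when $|y-\balpha'^\top\bx|\le b\sqrt s$ and $s$ is large.
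The required bound on $L_n$ follows.
\end{proof}

\subsection{The innovation mean of an unstable process}

In this subsection and the next, $\balpha'=\balpha''=\balpha^*$ is unstable and $\tau/n\to\rho\in[0,1]$.
The mean of $\widehat G_n$ need not exist, so the first task is to extract a tail bound from the data.

\begin{Lem}\label{drift}
Along an accepted sequence, the mean of $G$ is $\mu'$.
If $\rho=0$, it is also $\mu''$.
\end{Lem}

\begin{proof}
By \eqref{spec} for $W'$, the function $A/A^*$ has no pole in the closed unit disc and has modulus one on its boundary.
It equals one at the origin, so it is constant.
Thus $\widehat\balpha_n\to\balpha^*$.

With $\delta_n:=\hA_n(1)$ we have
\begin{equation}\label{dec}
 \hr_k=\delta_nX_k+\sum_{i=1}^p\widehat\alpha_{n,i}(X_k-X_{k-i})
 =r_k^*+\delta_nX_k+\sum_{i=1}^p(\widehat\alpha_{n,i}-\alpha_i^*)(X_k-X_{k-i}).
\end{equation}
Lemma \ref{growth}(iii) gives $cn\le X_n\le Cn$ and $\Delta_n=\OO(\sqrt n)$, and Lemma \ref{tight}(ii) gives $\hr_n=\OO(\sqrt n)$.
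Hence $\delta_n=\OO(n^{-1/2})$, and $|\hr_k|\le C(k^{-1/2}X_k+\Delta_k)$ for all $k\le n$.
The variable in parentheses does not involve $\htheta_n$, and its sixth moment is $\OO(k^3)$.
Therefore $\sum_kk^{-9/2}\hr_k^{\,6}=\OO(1)$, and consequently
\begin{equation}\label{clip}
 \#\{k\le n:|\hr_k|>k^{3/4}\}=\OO(1),\qquad\sum_{k\le n}\frac{|\hr_k-\psi_k(\hr_k)|}{k}=\OO(1).
\end{equation}

Under $\hE_k$ we can write $\hr_k=\xi+\varepsilon$, where $\varepsilon$ has law $\widehat G_n$ and $\xi$ is an independent centred sum of at most $s_k$ Bernoulli variables.
For the score (F6) this gives $\hE_kf_k\ge S_n(2k^{3/4})-Cs_k^3k^{-9/2}$.
By \eqref{few}, \eqref{clip} and the moment bounds, $\sum_{k\le n}S_n(2k^{3/4})=\OO(1)$.
By monotonicity,
\begin{equation}\label{tail}
 S_n(y)\le Cy^{-4/3},\qquad0<y\le n^{3/4}.
\end{equation}
By dominated convergence, $\hmu_n:=\int_0^{n^{3/4}}S_n(y)\,\mathrm{d}y$ tends to the mean of $G$, which is finite.

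For $b=k^{3/4}$ we have
\[
 |\psi_k(\xi+\varepsilon)-\xi-\min(\varepsilon,b/2)|\le2b\one\{\varepsilon>b/2\}+8\xi^4/b^3,\qquad
 |\psi_k(\xi+\varepsilon)|\le|\xi|+\min(\varepsilon,b).
\]
Together with \eqref{tail}, these yield
\[
 |\hE_k\psi_k(\hr_k)-\hmu_n|\le C(k^{-1/4}+s_k^2k^{-9/4}),\qquad \hE_k\psi_k(\hr_k)^2\le C(s_k+k).
\]
The first of these bounds, divided by $k$ and summed over $k$, is $\OO(1)$.

Let $I$ be the range of $k$ in a score (F7) or (F8) with a nonrandom label $i=i_n\ge1$ such that $2^i\le n$.
Put $\ell:=\sum_{k\in I}1/k$, so that $ci\le\ell\le Ci$.
The moment bounds give
\[
 \sum_{k\in I}\frac{s_k+k}{k^2}=\OO_{\PP}(\ell),\qquad
 \sum_{k\in I}\frac{M_k}{k}=\OO_{\PP}(\sqrt\ell),\qquad
 \sum_{k\in I}\frac{X_k-X_{k-j}}{k}=\OO_{\PP}(\ell),\quad1\le j\le p,
\]
the last after summation by parts.
Combining these estimates with \eqref{star}, \eqref{dec} and \eqref{clip}, we obtain
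\begin{equation}\label{key}
 \Bigl|\sum_{k\in I}\frac{\mu_k^*-\hmu_n}{k}+\delta_n\sum_{k\in I}\frac{X_k}{k}\Bigr|
 \le C\bigl(t+|\widehat\balpha_n-\balpha^*|\bigr)\ell+C_t\sqrt\ell
\end{equation}
for every rational $t\in(0,1]$, with $C$ independent of $t$.

First take (F8) with $i=1$.
By Lemma \ref{growth}(iii), $\sum_{k\in I}X_k/k\ge cn$, so \eqref{key} improves our bound to $\delta_n=\OO(1/n)$.
Since $\sum_{k\le n}X_k/k=\OO_{\PP}(n)$, the term containing $\delta_n$ is now $\OO(1)$ for every $I$.

Next take (F7) with $i=\lfloor\log_2\tau\rfloor$.
Divide \eqref{key} by $\ell$, and let $n\to\infty$ and then $t\downarrow0$.
This gives $\hmu_n\to\mu'$.
If $\rho=0$, then (F8) with $i=\lfloor\log_2(n/\tau)\rfloor$ gives $\hmu_n\to\mu''$ in the same way.
\end{proof}

\subsection{Zeros after the change}

Put
\[
 D_n^0:=\{\bX_k=\bzero\text{ for some }\tau\le k\le n-\sqrt n\}.
\]

\begin{Pro}\label{zeros}
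If $\nu''<1$ or $\nu'=\nu''=1$, then \eqref{reject} holds for $D_n=D_n^0$.
\end{Pro}

\begin{proof}
Let $N':=N_\tau$ and $N'':=N_n-N_\tau$ count the transitions from $\bzero$ before and after the change.
Put $j_n:=\log^2n$ if $\nu''<1$, and $j_n:=\sqrt{\log n}$ otherwise.
By the strong Markov property and Lemma \ref{returns}(iii),
\[
 \QQ_n(D_n^0\cap\{N''<j_n\})\le\frac{j_n}{U''(\sqrt n/j_n)}\to0 .
\]
Always $N'\le n$, and $\EE N'\le C\log n$ if $\nu'=1$.
So, along an accepted sequence in $D_n^0$, we have $N''\to\infty$ and $\log(1+N')=\oo(N'')$.

Apply \eqref{star} to (F4) with $l=N'$ and $m=N''$.
It shows that the relative frequency of $y$ among these $N''$ transitions tends to $G(y)$.
The successive moves from $\bzero$ after the change are independent with law $G''$.
By the strong law of large numbers, the same frequency tends to $G''(y)$.
Hence $G=G''$.

If $\nu'>1$, then $\mu'\ne\mu''$, and this contradicts Lemma \ref{drift}.
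If $\nu'\le1$, then $U'(\infty)=\infty$, and Lemma \ref{returns} shows that $N'\to\infty$ in probability.
The preceding argument with $l=0$ and $m=N'$ then gives $G=G'$, again a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{opt} and \ref{power}}

By passing to subsequences and using Proposition \ref{end}, we may assume that $n-\tau\to\infty$, $\tau/n\to\rho$ and $\log\tau/\log n\to\gamma$.
In each case we exhibit events $D_n$ that satisfy \eqref{reject}, have $\QQ_n(D_n)\to\Pi$ for the stated value $\Pi$, and satisfy
\begin{equation}\label{contig}
 \QQ_n(R_n\setminus D_n)\to0\qquad\text{whenever }\PP_{\theta'}(R_n)\to0 .
\end{equation}
This suffices.
Indeed, \eqref{reject} and \eqref{contig} together give Theorem \ref{opt}.
Moreover, \eqref{reject} gives the lower bound on the power of our test, and \eqref{contig} gives the upper bound on $\beta_n(a)$ by a diagonal argument.

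In case (i) of Theorem \ref{power} we take the whole sample space for $D_n$, by Proposition \ref{coef}.
We do the same in case (iv) with $\nu'\ne\nu''$, where Lemma \ref{drift} shows that no accepted sequence exists.

For the remaining cases put
\begin{equation}\label{sigmas}
 \Sigma_1:=(\mu'-\mu'')^2\sum_{k=\tau+1}^ns_k^{-1},\qquad\Sigma_2:=\sum_{k=\tau+1}^ns_k^{-3/2}.
\end{equation}
By Lemma \ref{lr}, \eqref{contig} holds if there are events $\Omega_n(\eta)$ on which $\Sigma_1=\OO_{\PP}(1)$ and $\Sigma_2=\oo_{\PP}(1)$ for each $\eta>0$, and for which
\begin{equation}\label{cover}
 \lim_{\eta\downarrow0}\liminf_{n\to\infty}\QQ_n(D_n\cup\Omega_n(\eta))=1 .
\end{equation}
If $\Sigma_1+\Sigma_2=\oo_{\PP}(1)$, the same lemma gives convergence in total variation, and we take $D_n=\emptyset$.
By Lemma \ref{growth}(ii), this settles the explosive case (ii).
From now on $\balpha'=\balpha''$ is unstable.

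\medskip\noindent\emph{The case $\rho>0$.}
Let $\Omega_n(\eta):=\{\min_{\tau\le k\le n}Y_k>\eta n\}$.
On this event $\Sigma_1=\OO(1)$ and $\Sigma_2=\OO(n^{-1/2})$.
By Lemma \ref{growth}(iii),
\begin{equation}\label{stay}
 \lim_{\eta\downarrow0}\liminf_{n\to\infty}\QQ_n(\Omega_n(\eta))\ge\PP(\zeta>1).
\end{equation}
If $\nu''\ge1$, then $\zeta=\infty$, and we take $D_n=\emptyset$.

If $\nu''<1$, take $D_n=D_n^0$, which satisfies \eqref{reject} by Proposition \ref{zeros}.
Fix $h>0$.
With limiting probability at least $\PP(\zeta<1-h)$, we have $Y_k\le\eta n$ for some $k\in[\tau,(1-h)n]$.
At the first such time apply Lemma \ref{returns}(ii) with $j=\sqrt\eta\,n$ and $N=hn/2$.
The conditional probability that $D_n$ fails is at most
\[
 C\sqrt\eta+(2\sqrt\eta/h)^{1-\nu''}+\oo(1).
\]
Letting $\eta\downarrow0$ and then $h\downarrow0$ gives $\liminf_n\QQ_n(D_n)\ge\PP(\zeta<1)$.
The events $D_n$ and $\Omega_n(\eta)$ are disjoint, and $\PP(\zeta=1)=0$.
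Together with \eqref{stay}, this proves \eqref{cover} and $\QQ_n(D_n)\to\PP(\zeta\le1)$.
Formula \eqref{arcsine} follows from \eqref{beta}.

\medskip\noindent\emph{The case $\rho=0$, $\nu'=\nu''<1$.}
Take $D_n=D_n^0$.
Apply Lemma \ref{returns}(ii) at time $\tau$, with $j=\sqrt{n\tau}$ and $N=n/2$.
Since $\EE|\bX_\tau|\le C\tau$, we get $\QQ_n(D_n)\to1$.
So \eqref{contig} is trivial, and Proposition \ref{zeros} gives \eqref{reject}.

\medskip\noindent\emph{An estimate for $\nu'=\nu''=\nu$.}
The probability $\QQ_n(\bX_k=\bzero)$ is at most the product \eqref{uk} with $g$ replaced by $\max(g',g'')$.
By \eqref{hj} it is therefore at most $Ck^{-\nu}$.
By Lemma \ref{returns}(i), there is a constant $C_1$ such that, after the change, a state with $|\bx|\le b$ leads to $\bzero$ in exactly $\lceil C_1b\rceil$ steps with probability at least $cb^{-\nu}$.
The Markov property now gives
\begin{equation}\label{ball}
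 \QQ_n(|\bX_k|\le b)\le C(b/k)^\nu,\qquad k\ge\tau,\quad b\ge1 .
\end{equation}

\medskip\noindent\emph{The case $\nu'=\nu''>1$, with any $\rho$.}
The bound \eqref{ball} remains true with a smaller exponent $\nu_0\in(1,3/2)$.
Integrating it gives $\EE s_k^{-3/2}\le Ck^{-\nu_0}$ for $k>\tau$.
Thus $\Sigma_1=0$ and $\EE\Sigma_2\le C\tau^{1-\nu_0}\to0$.

\medskip\noindent\emph{The case $\rho=0$, $\nu'=\nu''=1$.}
Take $D_n=D_n^0$, so that \eqref{reject} holds by Proposition \ref{zeros}.
Here $U''(x)\sim c\log x$.
Lemma \ref{returns}(ii) at time $\tau$, with $j=\tau\log\tau$ and $N=n/2$, gives $\liminf_n\QQ_n(D_n)\ge1-\gamma$.
In the other direction, counting the expected visits to $\bzero$ gives
\[
 \QQ_n(D_n)\,U''(n)\le\sum_{k=\tau}^{2n}\QQ_n(\bX_k=\bzero)\le C+U''(2n)-U''(\tau),
\]
where we used the bound $C/k$ for $k\le2\tau$ and the bound $u''_{k-\tau}$ for $k>2\tau$.
Hence $\QQ_n(D_n)\to1-\gamma$.

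For $0<\eta<1/2$ let $\Omega_n(\eta):=\{\min_{\tau\le k\le n}|\bX_k|>n^\eta\}$.
By \eqref{ball}, $\EE\sum_{k=\tau+1}^ns_k^{-1}\le C\log^2n$.
So on $\Omega_n(\eta)$ we have $\Sigma_1=0$ and $\Sigma_2=\OO_{\PP}(n^{-\eta/2}\log^2n)$.
Since $\cZ$ has no zero in $[1/2,1]$, the probability that $|\bX_k|\le n^\eta$ for some $k\in[n/2,n]$ tends to zero.
If this happens for some $k\in[\tau,n/2]$, apply Lemma \ref{returns}(ii) at the first such time, with $j=n^{2\eta}$ and $N=n/3$.
It shows that $D_n$ then fails with probability at most $2\eta+\oo(1)$.
This proves \eqref{cover} and completes both proofs. \qed

\section{Technical details}

Throughout this appendix $\balpha'=\balpha''$, and we write $q'=q_{\theta'}$ and $q''=q_{\theta''}$.

\subsection{Comparison of the transition probabilities}

\begin{Lem}\label{kernel}
There is a function $\widetilde q$ with $0\le\widetilde q\le q''$ such that, for every $\bx$ and with $s=1+|\bx|$,
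\[
 \sum_y\widetilde q(\bx,y)\ge1-Cs^{-3/2},\qquad
 \sum_y\frac{\widetilde q(\bx,y)^2}{q'(\bx,y)}\le1+C\bigl((\mu'-\mu'')^2s^{-1}+s^{-3/2}\bigr),
\]
where $0/0:=0$.
\end{Lem}

\begin{proof}
For bounded $s$ take $\widetilde q=0$.
Otherwise let $N=x_i$ be a largest coordinate of $\bx$, let $\alpha=\alpha_i'$, and let $b$ be the binomial mass function with parameters $N$ and $\alpha$.
Convolving $\widetilde q$, $q'$ and $q''$ with one probability distribution preserves the inequality $\widetilde q\le q''$ and the mass of $\widetilde q$.
By the Cauchy--Schwarz inequality, it does not increase $\sum\widetilde q^{\,2}/q'$.
So it is enough to treat $q'=b*G'$ and $q''=b*G''$.

Let $I:=\{y:|y-N\alpha|\le N^{5/8}\}$ and $d(y):=(y-N\alpha)/(N\alpha(1-\alpha))$.
Uniformly for $y\in I$ and $0\le j\le N^{1/4}$,
\[
 \frac{b(y-j)}{b(y)}=\prod_{l=0}^{j-1}\frac{(y-l)(1-\alpha)}{(N-y+l+1)\alpha}
 =\prod_{l=0}^{j-1}\bigl(1+d(y)+\OO(N^{-3/4})\bigr)=1+jd(y)+\OO(j^2N^{-3/4}),
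\]
because $d(y)=\OO(N^{-3/8})$.
Put
\[
 q_1(y):=\one\{y\in I\}\sum_{j\le N^{1/4}}G'(j)\,b(y-j),
\]
and define $\widetilde q$ in the same way from $G''$.
By the sixth moment assumption and Hoeffding's inequality, both have mass $1-\OO(N^{-3/2})$.
On $I$ we have
\[
 q_1=b\,\bigl(1+\mu'd+\OO(N^{-3/4})\bigr),\qquad\widetilde q=b\,\bigl(1+\mu''d+\OO(N^{-3/4})\bigr).
\]
Since $q_1\le q'$ and $\sum_yb(y)d(y)^2\le C/N$, it follows that
\[
 \sum\frac{\widetilde q^{\,2}}{q'}\le\sum_I\frac{(\widetilde q-q_1)^2}{q_1}+2\sum\widetilde q-\sum q_1
 \le1+C\bigl((\mu'-\mu'')^2N^{-1}+N^{-3/2}\bigr).
\]
Finally, $N\ge|\bx|/p$.
\end{proof}

\subsection{Comparison of the laws of the sample}

The last lemma is a version of the predictable criteria for contiguity (Jacod and Shiryaev, 2003, Chapter V), and we include its short proof.
The sums $\Sigma_1$ and $\Sigma_2$ are those of \eqref{sigmas}.

\begin{Lem}\label{lr}
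For every $R\in\cF_n$ and all $u,v>0$,
\[
 \QQ_n(R\cap\{\Sigma_1\le u,\ \Sigma_2\le v\})\le Cv+\bigl(\ee^{C(u+v)}\PP_{\theta'}(R)\bigr)^{1/2}.
\]
If $\Sigma_1+\Sigma_2\to0$ in $\QQ_n$-probability, then $\sup_{R\in\cF_n}|\QQ_n(R)-\PP_{\theta'}(R)|\to0$.
\end{Lem}

\begin{proof}
Put $\Omega:=\{\Sigma_1\le u,\ \Sigma_2\le v\}$.
Run the process under $\QQ_n$, and kill it at each step $k>\tau$ with probability $1-(\widetilde q/q'')(\bX_{k-1},X_k)$.
The surviving paths define a measure $\widetilde\QQ\le\QQ_n$, whose density with respect to $\PP_{\theta'}$ is
\[
 \widetilde L:=\prod_{k=\tau+1}^n(\widetilde q/q')(\bX_{k-1},X_k).
\]
Given the past, the probability of killing at step $k$ is at most $Cs_k^{-3/2}$.
As $s_k$ is predictable, $\QQ_n(\Omega)-\widetilde\QQ(\Omega)\le Cv$.
Lemma \ref{kernel} and successive conditioning give $\EE_{\theta'}(\widetilde L^2\ee^{-C(\Sigma_1+\Sigma_2)})\le1$.
Hence $\EE_{\theta'}(\widetilde L^2\one_\Omega)\le\ee^{C(u+v)}$, and the Cauchy--Schwarz inequality proves the first assertion.

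For the second, let $u=v$ tend to zero so slowly that $\QQ_n(\Omega)\to1$.
Then $\widetilde\QQ(\Omega)\to1$, and
\[
 \EE_{\theta'}(\widetilde L\one_\Omega-1)^2\le\ee^{2Cv}-2\widetilde\QQ(\Omega)+1\to0 .
\]
So the restriction of $\widetilde\QQ$ to $\Omega$ is at total variation distance $\oo(1)$ from both $\QQ_n$ and $\PP_{\theta'}$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Barczy, M., Isp\'any, M., and Pap, G. (2011). Asymptotic behavior of unstable INAR($p$) processes. \emph{Stochastic Process. Appl.} 121, 583--608.
\item Diop, M. L., and Kengne, W. (2020). Poisson QMLE for change-point detection in general integer-valued time series models. arXiv:2007.13858.
\item Franke, J., Kirch, C., and Tadjuidje Kamgaing, J. (2012). Changepoints in times series of counts. \emph{J. Time Ser. Anal.} 33, 757--770.
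\item G\"oing-Jaeschke, A., and Yor, M. (2003). A survey and some generalizations of Bessel processes. \emph{Bernoulli} 9, 313--349.
\item Horv\'ath, L., and Trapani, L. (2021). Changepoint detection in random coefficient autoregressive models. arXiv:2104.13440.
\item Jacod, J., and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Kang, J., and Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{J. Time Ser. Anal.} 30, 239--258.
\item Kesten, H., and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1463--1481.
\item Lu, Y. (2026a). Estimation of the intercept parameter in integrated Galton--Watson processes. arXiv:2601.06317.
\item Lu, Y. (2026b). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.
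\item Lu, Y., and Isp\'any, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.
\item Mijatovi\'c, A., Povar, B., and Uribe Bravo, G. (2025). Critical branching processes with immigration: scaling limits of local extinction sets. arXiv:2503.20923.
\item Pakes, A. G. (1972). Further results on the critical Galton--Watson process with immigration. \emph{J. Austral. Math. Soc.} 13, 277--290.
\item Pap, G., and T.~Szab\'o, T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Comm. Statist. Theory Methods} 42, 1386--1405. arXiv:1111.2532.
\item Saha, A., and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
\item Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117, 16880--16890.
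\item Wei, C. Z., and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1757--1773.
\item Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. \emph{Probab. Theory Related Fields} 88, 77--106.
\item Zubkov, A. M. (1972). Life-periods of a branching process with immigration. \emph{Theory Probab. Appl.} 17, 174--183.
\end{list}

\end{document}
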